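# On the Number of Components of the Gaussian Mixture Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many components a Gaussian Mixture Filter (GMF) needs when the $n$-dimensional state follows a linear Gaussian model and only $d$ of its coordinates are measured nonlinearly. The likelihood of the nonlinear measurement is arbitrary. We assume bounded system matrices and Kalman covariances, uniformly non-singular initial and state noise covariances, and a crude estimator that tracks the $d$ coordinates with sub-Gaussian error. Let $N$ be the worst-case number of components needed to keep the expected $L^1$ error of the predicted density below $\varepsilon$ at all times. We prove that $\log N$ is of order $n\log\big(1+\sqrt{d\log(1/\varepsilon)}/n\big)$ whenever $\log(1/\varepsilon)$ exceeds a constant multiple of $d$. The constants depend only on the bounds in the assumptions. In particular, $\exp O\big(\sqrt{d\log(1/\varepsilon)}\big)$ components suffice in every state dimension, so the error decreases faster than any power of $N$. The upper bound is attained by a deterministic recursive filter that uses the crude estimator and one $d$-dimensional cubature rule per step. Bayes' rule applied to its output gives the posterior with expected error $2\varepsilon$. The lower bound allows arbitrary covariance matrices and negative weights.**

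***Index Terms*—Gaussian mixture, Filter banks, Mixture reduction, Filter stability, Lower bounds**

## I. Introduction

In many estimation problems the state is large, but the nonlinear sensor sees only a small part of it. We model this by

$$x_{k+1}=F_kx_k+w_k, \tag{1a}$$
$$y_k\sim g_k(\cdot\mid z_k),\qquad z_k=(x_k)_{1:d}, \tag{1b}$$
$$u_k=H_kx_k+e_k, \tag{1c}$$

where $k\ge0$, $x_k\in\mathbb R^n$ and $1\le d\le n$. The variables $x_0\sim\mathcal N(m_0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $e_k\sim\mathcal N(0,I)$ are independent. Given all of them, the $y_k$ are independent and have jointly measurable densities $g_k(\cdot\mid z_k)$ with respect to $\sigma$-finite measures. This includes quantized measurements, and $y_k=h_k(z_k)+v_k$ with any measurable $h_k$ and any noise density. The linear measurement $u_k$ may be absent.

Put $Y_k=(y_j,u_j)_{j<k}$. The *prior* $\pi_k$ is the law of $x_k$ given $Y_k$, and the *posterior* $\pi_k^+$ is its law given $Y_{k+1}$. They satisfy

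$$\pi_k^+(dx)\propto g_k(y_k\mid x_{1:d})\,\mathcal N(u_k;H_kx,I)\,\pi_k(dx), \tag{2}$$
$$\pi_{k+1}=\int\mathcal N(F_kx,Q_k)\,\pi_k^+(dx). \tag{3}$$

Errors are measured in the total variation norm $\|\cdot\|$, which is the $L^1$ norm for densities. Throughout, $L=\log(1/\varepsilon)$.

The GMF of Sorenson and Alspach [2] approximates these recursions by Gaussian mixtures (GMs). Ali-Löytty [1] proved that it converges weakly at each fixed time, and that it is enough to split the components in the $d$ nonlinear directions. This suggests that $d$, rather than $n$, determines the size of the filter. However, [1] gives no rate and no bound on the size after reduction. The difficulty is that the dynamics carry each split into new directions, so the component means can soon fill all $n$ dimensions.

Several later methods exploit the same structure, among them mixture Kalman filters [3], marginalized particle filters [4] and the sliced GMF [5]. Randomized GMFs are studied in [6], [7], and [6] proves a Monte Carlo rate. The moment filter of [8] is asymptotically exact. Cantelobre et al. [9] obtain a time-uniform error $\varepsilon$ from signed Gaussian sums with $\varepsilon^{-O(D/\beta)}$ terms, where $\beta$ is a large smoothness index and $D$ is at least the full state dimension. They allow nonlinear dynamics, but need smooth, mixing kernels on a cube. For the static problem of approximating one-dimensional mixtures with a common variance, sharp bounds are known [10]. We know of no earlier time-uniform rate for (1) that is faster than every power of $N$ and independent of $n$, nor of a matching lower bound.

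The main result (Theorem 13) is that, under the assumptions of Definition 1 and for $L\ge Cd$, the worst-case number of components needed for $\sup_k\mathbb E\|\pi_k-\hat\pi_k\|\le\varepsilon$ satisfies

$$\log N\asymp n\log\Big(1+\frac{\sqrt{dL}}{n}\Big). \tag{4}$$

The right side is at most $\sqrt{dL}$. Thus $d$ does control the size of the filter, however large the state is and however long the filter runs. With $N$ components the error is at most $\exp(Cd-c(\log N)^2/d)$, compared with the Monte Carlo rate $N^{-1/2}$. For fixed $n$, on the other hand, $N$ lies between two powers of $L$ whose exponents are proportional to $n$, not to $d$.

We count the components of the prior because the posterior inherits any roughness of the last likelihood. The posterior is obtained from the mixture by the exact update (2).

Section II describes the conditionally Gaussian structure. Section III presents the filter and Section IV proves its convergence. Section V contains the lower bounds, and Section VI combines the two sides. Examples are given in Section VII.

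## II. Conditionally Gaussian Structure

Consider the Kalman filter that is given $u_k$ and the exact value of $z_k$. Its matrices are

$$O_k=\begin{bmatrix}[\,I_d\ \ 0\,]\\ H_k\end{bmatrix},\qquad S_k=O_kP_kO_k^T+\begin{bmatrix}0&0\\0&I\end{bmatrix},$$

$$[\,B_k\ \ G_k\,]=F_kP_kO_k^TS_k^{-1},\qquad A_k=F_k-[\,B_k\ \ G_k\,]O_k,$$

where $B_k$ has $d$ columns. Its recursion is

$$m_{k+1}=A_km_k+B_kz_k+G_ku_k,\qquad P_{k+1}=A_kP_kA_k^T+G_kG_k^T+Q_k. \tag{5}$$

Let $\mathcal G_k=\sigma(z_j,y_j,u_j:j<k)$. Once $z_j$ is known, $y_j$ carries no further information. Hence $x_k\sim\mathcal N(m_k,P_k)$ given $\mathcal G_k$.

*Definition 1 (System class):* Let $\kappa\ge3$. The system (1) belongs to $\mathcal S(n,d,\kappa)$ if the following hold for all $k$.

1) $\|F_k\|\le\kappa$, $\|H_k\|\le\kappa$, $P_0\ge\kappa^{-1}I$, $Q_k\ge\kappa^{-1}I$ and $P_k\le\kappa I$.

2) There is a function $\hat z_k$ of $Y_{k+1}$, called the *tracker*, whose error $\xi_k=z_k-\hat z_k$ satisfies $\mathbb E\exp(|\xi_k|^2/\kappa)\le e^d$.

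Matrix norms are operator norms. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. We put $\rho=\sqrt{1-\kappa^{-2}}$ and $\Phi_{k,j}=A_{k-1}\cdots A_j$.

Feeding the tracker into (5) gives the *centre* $\mu_k$, which is a function of $Y_k$:

$$\mu_0=m_0,\qquad \mu_{k+1}=A_k\mu_k+B_k\hat z_k+G_ku_k.$$

It satisfies

$$m_k-\mu_k=\sum_{j<k}\Phi_{k,j+1}B_j\xi_j. \tag{6}$$

By convexity, whatever the joint law of the $\xi_j$,

$$\mathbb E\exp\Big(\sum_j\theta_j|\xi_j|^2\Big)\le e^d\qquad\text{if }\theta_j\ge0\text{ and }\sum_j\theta_j\le1/\kappa. \tag{7}$$

*Lemma 2 (Kalman bounds):* The norms of $S_k^{-1}$ and $B_k$ are at most $C$, and

$$\|P_{k+1}^{-1/2}A_kP_k^{1/2}\|\le\rho,\qquad\|\Phi_{k,j}\|\le\kappa\rho^{k-j}.$$

Moreover, $\mathbb E\exp(c|m_k-\mu_k|^2)\le e^d$ and $\mathbb E|m_k-\mu_k|^2\le Cd$.

*Proof:* By (5), $P_k\ge\kappa^{-1}I$. For $v=(v_1,v_2)$ we have $v^TS_kv\ge\kappa^{-1}|O_k^Tv|^2+|v_2|^2$ and $|v_1|\le|O_k^Tv|+\kappa|v_2|$. This bounds $S_k^{-1}$, and hence $B_k$.

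Next, $A_kP_kA_k^T\le P_{k+1}-Q_k\le\rho^2P_{k+1}$, which gives the two displayed bounds. Then (6) and the Cauchy–Schwarz inequality give $|m_k-\mu_k|^2\le C\sum_{j<k}\rho^{k-j}|\xi_j|^2$. The moment bounds follow from (7) and Jensen's inequality. □

We now choose coordinates that sort the directions of the state space by how recently a nonlinear measurement can have moved them. This is a time-varying version of the staircase form of linear system theory [11]. Let $\Gamma_0=P_0^{1/2}$. Given $\Gamma_k$, compute a QR factorization

$$P_{k+1}^{-1/2}[\,B_k\ \ A_k\Gamma_k\,]=\Theta_k[\,\tilde B_k\ \ \tilde A_k\,]$$

and put $\Gamma_{k+1}=P_{k+1}^{1/2}\Theta_k$. Here $\Theta_k$ is orthogonal and the $n\times(d+n)$ matrix $[\tilde B_k\ \tilde A_k]$ is upper triangular. Then $\Gamma_k\Gamma_k^T=P_k$, $\|\tilde A_k\|\le\rho$ and $\|\tilde B_k\|\le b_0$, where $b_0$ depends only on $\kappa$. Our components will be

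$$\varphi_{k,a}=\mathcal N(\mu_k+\Gamma_ka,\,P_k),\qquad a\in\mathbb R^n.$$

The *level* of coordinate $i$ is $\lceil i/d\rceil$. We write $a_{\ge j}$ for the part of $a$ on the levels $j,j+1,\dots$

*Lemma 3 (Invariant set):* For $R>0$ let

$$\mathcal A=\Big\{a:\ |a_{\ge j}|\le\frac{b_0R}{1-\rho}\,\rho^{j-1}\text{ for all }j\ge1\Big\}.$$

If $a\in\mathcal A$ and $|\xi|\le R$, then $a'=\tilde A_ka+\tilde B_k\xi\in\mathcal A$.

*Proof:* For $j=1$ use $|a'|\le\rho|a|+b_0R$. By triangularity, $\tilde B_k\xi$ lies on level 1, and $\tilde A_k$ raises the level by at most one. So $|a'_{\ge j}|\le\rho|a_{\ge j-1}|$ for $j\ge2$. □

## III. Algorithm of the Graded Gaussian Mixture Filter

The filter has three parameters: a gate radius $R$, an integer degree $M\ge1$ and an integer restart period $T$. Let

$$\Lambda=\Big\{\beta\in\mathbb N_0^n:\ \sum_{i=1}^n\lceil i/d\rceil\,\beta_i\le M\Big\},\qquad N=|\Lambda|.$$

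Appendix B shows that

$$N\le\binom{M+n}{n},\qquad \log N\le\pi\sqrt{2dM/3},\qquad\log N\le5n\log\Big(1+\frac{\sqrt{dM}}n\Big). \tag{8}$$

---

**Algorithm 1** One run of the graded GMF, started at time $s$

Put $\hat\nu_s=\varphi_{s,0}$.

**for** $k=s,s+1,\dots$, given $\hat\nu_k=\sum_i\alpha_i\varphi_{k,a_i}$ with at most $N$ terms, **do**

1) *Split:* compute a positive cubature rule of degree $M$ in the $d$ nonlinear coordinates.
2) *Update and predict:* apply the Kalman step (5) to each pair of a component and a node.
3) *Reduce:* keep at most $N$ components, preserving the moments indexed by $\Lambda$. The result is $\hat\nu_{k+1}$.

**end for**

The output $\hat\pi_k^s$ is $\hat\nu_k$ normalized, or $\varphi_{k,0}$ if $\hat\nu_k=0$.

---

### A. Split, Step 1

For fixed measurement values, the unnormalized form of (2) and (3) is the linear map

$$\mathcal K_k\nu=\int g_k(y_k\mid x_{1:d})\,\mathcal N(u_k;H_kx,I)\,\mathcal N(F_kx,Q_k)\,\nu(dx).$$

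Let $\mathcal K_k^R$ be the same map with the integral restricted to the gate $|x_{1:d}-\hat z_k|\le R$. Write $o_k(\xi)=(\hat z_k+\xi,u_k)$ and define

$$\lambda_k(d\xi)=1_{\{|\xi|\le R\}}\,g_k(y_k\mid\hat z_k+\xi)\,\mathcal N(o_k(\xi);O_k\mu_k,S_k)\,d\xi,$$

$$r_k(a,\xi)=\frac{\mathcal N(o_k(\xi);O_k(\mu_k+\Gamma_ka),S_k)}{\mathcal N(o_k(\xi);O_k\mu_k,S_k)}.$$

The mass of $\lambda_k$ has integral at most one over $(y_k,u_k)$, so it is almost surely finite. Conditioning on $(z_k,u_k)$ and using (5) gives

$$\mathcal K_k^R\varphi_{k,a}=\int r_k(a,\xi)\,\varphi_{k+1,\tilde A_ka+\tilde B_k\xi}\ \lambda_k(d\xi). \tag{9}$$

Tchakaloff's theorem [12] states that a finite positive measure on a compact subset of $\mathbb R^d$ has the same moments up to degree $M$ as some positive measure with at most $\binom{M+d}{d}$ atoms in that subset. Step 1 chooses such a measure $\sum_j\lambda^{(j)}\delta_{\xi^{(j)}}$ for $\lambda_k$. Note that $\binom{M+d}d\le N$. To make the choice measurable, take the lexicographically smallest admissible list of nodes and weights.

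The likelihood enters only here. For a merely measurable $g_k$ we make no claim about the cost of this $d$-dimensional problem.

### B. Update and predict, Step 2

We replace $\lambda_k$ by the cubature rule in (9). This gives a mixture $\bar\nu_{k+1}$ with at most $N^2$ components, whose weights and coordinates are

$$\alpha_i\lambda^{(j)}r_k(a_i,\xi^{(j)})\qquad\text{and}\qquad\tilde A_ka_i+\tilde B_k\xi^{(j)}.$$

### C. Reduce, Step 3

While more than $N$ components remain, their vectors $(a^\beta)_{\beta\in\Lambda}\in\mathbb R^N$ are linearly dependent. We move the weights along a dependence until one weight vanishes, and delete that component. The weights stay nonnegative and all moments indexed by $\Lambda$, including the total mass, are preserved. This is Carathéodory recombination, as in [13].

No new means are created, so by Lemma 3 all coordinates stay in $\mathcal A$. Steps 2 and 3 take a number of arithmetic operations polynomial in $N$, $n$ and the dimension of $u_k$.

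### D. Restarts

A run is started at each of the times $0,T,2T,\dots$ and is kept for $2T$ time instants. The filter reports

$$\hat\pi_k=\hat\pi_k^{s},\qquad s=T\max(0,\lfloor k/T\rfloor-1).$$

Thus $k-s<2T$, and either $s=0$ or $k-s\ge T$. At most two runs are active, and they share the cubature rule. The posterior approximation $\hat\pi_k^+$ is (2) with $\hat\pi_k$ in place of $\pi_k$.

## IV. Convergence Results

We first bound the error of one step and of one run. We then show that the exact filter forgets a restart.

### A. Error of Steps 1 and 2

*Lemma 4:* We have $\|\bar\nu_{k+1}-\mathcal K_k^R\hat\nu_k\|\le2^{1-M}e^{CR^2}\|\mathcal K_k^R\hat\nu_k\|$.

*Proof:* The weights are nonnegative, so it suffices to treat one component $a\in\mathcal A$. We have $r_k(a,\xi)=r_k(a,0)e^{v\cdot\xi}$, where $v=(S_k^{-1}O_k\Gamma_ka)_{1:d}$ and $|v|\le CR$. After an affine change of the state variable, the integrand of (9) is $r_k(a,0)f(\xi)$ with

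$$f(\xi)=e^{v\cdot\xi}\,\mathcal N(\,\cdot\,;\tilde A_ka+\tilde B_k\xi,I).$$

This $L^1$-valued function extends to an entire function of $\xi\in\mathbb C^d$, with norm $\exp(v\cdot\operatorname{Re}\xi+|\tilde B_k\operatorname{Im}\xi|^2/2)$.

For real $|\xi|\le R$, apply Cauchy's estimate to $\zeta\mapsto f(\zeta\xi)$ on $|\zeta|\le2$. It shows that $f(\xi)$ is within $2^{-M}e^{CR^2}$ of its Taylor polynomial of degree $M$. The cubature rule integrates this polynomial exactly, so its error is at most $2^{1-M}e^{CR^2}r_k(a,0)\|\lambda_k\|$. The mass of (9) is at least $e^{-CR^2}r_k(a,0)\|\lambda_k\|$, and the claim follows. □

### B. Error of Step 3

The Hermite expansion below is the usual tool for moment matching of GMs; see [10]. Weighted index sets such as $\Lambda$ are familiar from the approximation of analytic functions of many variables [14].

*Lemma 5:* We have $\|\hat\nu_{k+1}-\bar\nu_{k+1}\|\le2\rho^{M/2}e^{CR^2}\|\bar\nu_{k+1}\|$.

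*Proof:* Let $h_\beta$ be the orthonormal Hermite polynomials for $\mathcal N(0,I)$. Then

$$\frac{\mathcal N(x;a,I)}{\mathcal N(x;0,I)}=\sum_\beta\frac{a^\beta}{\sqrt{\beta!}}\,h_\beta(x).$$

The terms with $\beta\in\Lambda$ contribute equally to the two mixtures. For $a\in\mathcal A$, the squared $L^2(\mathcal N(0,I))$ norm of the remaining terms is

$$\sum_{\beta\notin\Lambda}\frac{a^{2\beta}}{\beta!}\le\rho^M\sum_\beta\prod_i\frac{(\rho^{-\lceil i/d\rceil}a_i^2)^{\beta_i}}{\beta_i!}\le\rho^M\exp\Big(\sum_{j\ge1}\rho^{-j}|a_{\ge j}|^2\Big)\le\rho^Me^{CR^2}.$$

The $L^1(\mathcal N(0,I))$ norm is at most the $L^2$ norm. Sum over the components of both mixtures, which have equal mass. □

Together, the two lemmas give

$$\|\hat\nu_{k+1}-\mathcal K_k^R\hat\nu_k\|\le\eta\,\|\mathcal K_k^R\hat\nu_k\|,\qquad\eta=Ce^{CR^2-cM}. \tag{10}$$

### C. Error of one run

A run started at time $s$ acts as if $x_s\sim\mathcal N(\mu_s,P_s)$. We introduce the law under which this is true:

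$$d\mathbb P^s=W\,d\mathbb P,\qquad W=\frac{\mathcal N(x_s;\mu_s,P_s)}{\mathcal N(x_s;m_s,P_s)}.$$

The laws $\mathbb P^s$ and $\mathbb P$ agree on $\mathcal G_s$. Under $\mathbb P^s$ we have $x_s\sim\varphi_{s,0}$ given $\mathcal G_s$, and the system then evolves by (1). Let $\pi_k^s$ be the law of $x_k$ given $Y_k$ under $\mathbb P^s$. Note that $\mathbb P^0=\mathbb P$.

*Lemma 6 (Change of measure):* There is $\gamma>0$, depending only on $\kappa$, such that $\mathbb EW^{1+\gamma}\le e^d$. Every random variable $X$ with values in $[0,1]$ satisfies

$$\mathbb E^sX\le e^d(\mathbb EX)^{c},\qquad\mathbb EX\le e^d(\mathbb E^sX)^{c}.$$

*Proof:* For real $t$,

$$\mathbb E[W^t\mid\mathcal G_s]=\exp\big(\tfrac12t(t-1)|P_s^{-1/2}(m_s-\mu_s)|^2\big).$$

By Lemma 2, $\mathbb EW^{1+\gamma}=\mathbb EW^{-\gamma}\le e^d$ for small $\gamma$. Apply Hölder's inequality to $\mathbb E^sX=\mathbb E[WX]$ and to $\mathbb EX=\mathbb E^s[W^{-1}X]$, using $\mathbb E^sW^{-1-\gamma}=\mathbb EW^{-\gamma}$. This gives the claim with $c=\gamma/(1+\gamma)$. □

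To pass to normalized measures we use the following consequence of the triangle inequality. If $\nu=\|\nu\|\pi$ and $\hat\nu=\|\hat\nu\|\hat\pi$ for probability measures $\pi$ and $\hat\pi$, then

$$\|\nu\|\,\|\pi-\hat\pi\|\le2\|\nu-\hat\nu\|. \tag{11}$$

*Lemma 7 (One run):* For $s\le k\le s+2T$,

$$\mathbb E^s\|\pi_k^s-\hat\pi_k^s\|\le2e^d\big(2Te^{d-R^2/\kappa}\big)^c+2\big((1+\eta)^{2T}-1\big).$$

*Proof:* Fix $Y_s$. Put $\nu_j=\mathcal K_{j-1}\cdots\mathcal K_s\varphi_{s,0}$, and define $\nu_j^R$ likewise with the gated maps. For a signed measure $\nu$ depending on the measurements at times $s,\dots,j-1$, let $\|\nu\|_j$ be the integral of $\|\nu\|$ over these measurement values. Likelihoods integrate to one, so

$$\|\mathcal K_j^R\nu\|_{j+1}\le\|\nu\|_j.$$

In particular $\|\nu_j^R\|_j\le1$. By (10), the numbers $\delta_j=\|\hat\nu_j-\nu_j^R\|_j$ satisfy $\delta_s=0$ and $\delta_{j+1}\le\delta_j+\eta(1+\delta_j)$. Hence $\delta_k\le(1+\eta)^{2T}-1$. Also,

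$$\|\nu_k-\nu_k^R\|_k=\mathbb P^s\big(|\xi_j|>R\text{ for some }s\le j<k\ \big|\ Y_s\big).$$

Under $\mathbb P^s$, the conditional density of these measurements is $\|\nu_k\|$, and $\nu_k=\|\nu_k\|\pi_k^s$. So by (11) the conditional expected error is at most $2\|\nu_k-\nu_k^R\|_k+2\delta_k$.

Now average over $Y_s$. By Markov's inequality, the $\mathbb P$-probability that some gate is missed is at most $2Te^{d-R^2/\kappa}$. Lemma 6 transfers this bound to $\mathbb P^s$. □

### D. Forgetting

We need a forgetting rate that depends neither on $n$ nor on the likelihood. Rates on non-compact spaces are given in [15] under conditions on the likelihood, and dimension-free rates are given in [16] for log-concave likelihoods. A slow polynomial rate is enough here, because $M$ will depend only on $\log T$.

*Theorem 8 (Forgetting for every likelihood):* For every system in $\mathcal S(n,d,\kappa)$ and all $k>s$,

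$$\mathbb E^s\|\pi_k^s-\pi_k\|\le Ce^d(k-s)^{-c}.$$

*Proof:* We may assume $k-s\ge3$. Put $\ell=\lfloor\sqrt{(k-s)/3}\rfloor$, $t_1=s+\ell$ and $t_2=k-\ell$. Then $t_2-t_1\ge\ell^2$.

Let $f(Y_k,x)$ be the sign of the density of $\pi_k^s-\pi_k$, and put $\bar f=f(Y_k,x_k)-\mathbb E[f(Y_k,x_k)\mid Y_k]$. Then $|\bar f|\le2$ and

$$\mathbb E^s\|\pi_k^s-\pi_k\|=\mathbb E^s\bar f=\mathbb E[W\bar f].$$

We shall replace $W$ by a function of the early $z_j$, and $f$ by a function of the late $z_j$. Both replacements use Pinsker's inequality in the form $\|\mathcal N(m,P)-\mathcal N(m',P)\|\le|P^{-1/2}(m-m')|$.

Let $W_1=\mathbb E[W\mid\mathcal G_{t_1}]$. The laws $W\,d\mathbb P$ and $W_1\,d\mathbb P$ agree on $\mathcal G_{t_1}$. Given $\mathcal G_{t_1}$, the state $x_{t_1}$ is Gaussian with covariance $P_{t_1}$ under both, and by (5) the two means differ by $\Phi_{t_1,s}(\mu_s-m_s)$. From $x_{t_1}$ on, both laws follow (1). Hence Lemma 2 gives

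$$|\mathbb E[(W-W_1)\bar f]|\le C\sqrt d\,\rho^\ell.$$

For $w\ge1$ put $U=\min(W_1,w)/w$. By Lemma 6,

$$\mathbb E|W_1-wU|\le w^{-\gamma}\,\mathbb EW_1^{1+\gamma}\le e^dw^{-\gamma}.$$

Since $U$ is $\mathcal G_k$-measurable,

$$\mathbb E[U\bar f]=\mathbb E\operatorname{Cov}(U,V_0\mid Y_k),\qquad V_0=\int f(Y_k,x)\,\mathcal N(x;m_k,P_k)\,dx.$$

Define $V$ like $V_0$, with $m_k$ replaced by $m_k-\Phi_{k,t_2}(m_{t_2}-\mu_{t_2})$. Then $\mathbb E|V-V_0|\le C\sqrt d\rho^\ell$. By (6), $V$ depends only on $Y_k$ and $(z_j)_{t_2\le j<k}$, while $U$ depends only on $Y_k$ and $(z_j)_{j<t_1}$. Lemma 14 (Appendix A) gives $\mathbb E|\operatorname{Cov}(U,V\mid Y_k)|\le Ce^d\ell^{-c}$.

Altogether, $\mathbb E[W\bar f]\le Ce^d(w^{-\gamma}+w\ell^{-c})$. Choose $w=\ell^{c/2}$. □

### E. Uniform convergence

*Theorem 9 (Upper bound):* Let $\varepsilon\in(0,1)$. There are parameters $R$, $T$ and $M\le C(L+d)$, depending only on $\kappa$, $d$ and $\varepsilon$, such that for every $n$ and every system in $\mathcal S(n,d,\kappa)$,

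$$\sup_k\mathbb E\|\pi_k-\hat\pi_k\|\le\varepsilon,\qquad\sup_k\mathbb E\|\pi_k^+-\hat\pi_k^+\|\le2\varepsilon.$$

The number of components of $\hat\pi_k$ obeys (8).

*Proof:* Let $s$ be the starting time of the run reported at time $k$. Apply Lemma 6 to $X=\frac12\|\pi_k-\hat\pi_k\|$. It shows that the first claim follows from $\mathbb E^s\|\pi_k-\hat\pi_k\|\le3\delta$, where $\delta=e^{-C_0(L+d)}$ and $C_0$ is large enough. We choose large constants $C_1,C_2,C_3$ in this order.

1) With $T=\lceil e^{C_1(L+d)}\rceil$, Theorem 8 gives $\mathbb E^s\|\pi_k-\pi_k^s\|\le\delta$ when $k-s\ge T$. When $s=0$ this term vanishes.
2) With $R^2=C_2(L+d)$, the first term in Lemma 7 is at most $\delta$.
3) With $M=\lceil C_3(L+d)\rceil$, the second term in Lemma 7 is at most $\delta$, by (10).

This proves the first claim. For the second, multiply $\pi_k$ and $\hat\pi_k$ by the likelihood in (2), apply (11), and integrate over $(y_k,u_k)$. □

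## V. Lower Bounds

In this section a *Gaussian sum* is a real linear combination of Gaussian laws with arbitrary, possibly singular, covariances. Affine maps and Gaussian convolutions preserve Gaussian sums, add no terms, and do not increase $\|\cdot\|$. By (3), a lower bound for the prior $\pi_k$ therefore also applies to Gaussian sums that approximate the posterior $\pi_{k-1}^+$.

### A. Distance from a product to the Gaussian sums

We construct a differential operator that annihilates transforms of all the given Gaussians, but not the transform of the target. The dimension count is that of Kayal's method of shifted partial derivatives [17]. Exponential lower bounds for the Gaussian rank of tensor powers of non-Gaussian quantum states were recently proved in [18], [19]. We need an $L^1$ estimate for factors that approach a Gaussian, with a base that grows with the accuracy.

For an entire function $f$, let $\|f\|_2$ be the $\ell^2$ norm of its Taylor coefficients at 0. For a real random variable $X$ put $\psi_X(t)=\mathbb Ee^{tX-X^2/4}$. For $\mathcal J\subset\{0,\dots,q-1\}^2$ put

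$$\sigma(X,\mathcal J)=\min\Big\{\Big\|\sum_{(a,b)\in\mathcal J}c_{ab}\,t^a\psi_X^{(b)}\Big\|_2:\ \sum|c_{ab}|^2=1\Big\}.$$

*Lemma 10:* Let $\pi$ be the law of $(X_1,\dots,X_p)+Z$, where $X_1,\dots,X_p$ and $Z\sim\mathcal N(0,I_p)$ are independent and $\sigma(X_i,\mathcal J)\ge\sigma$ for all $i$. Let $\mathcal I\subset\mathcal J^p$ consist of tuples with $\sum_i(a_i+b_i)\le D$. If $|\mathcal I|>N\binom{p+D}{p}$, then every Gaussian sum $\hat\pi$ with at most $N$ terms satisfies

$$\|\pi-\hat\pi\|\ge\Big(\frac{\sigma}{78\,q!}\Big)^p.$$

*Proof:* For a signed measure $\nu$ and $t\in\mathbb C^p$ define

$$\mathcal T\nu(t)=2^{p/2}\int\exp\big(2t^Tx-t^Tt-|x|^2/2\big)\,\nu(dx).$$

Completing squares gives three facts:

- $|\mathcal T\nu(t)|\le2^{p/2}e^{|t|^2}\|\nu\|$.
- $\mathcal T\pi(t)=\prod_i\psi_{X_i}(t_i)$.
- The transform of a Gaussian law is $e^{h(t)}$, where $h$ is a polynomial of degree at most two.

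Consider the operators $\mathcal D=\sum_{(a,b)\in\mathcal I}c_{ab}\,t^a\partial^b$. The function $e^{-h}\mathcal De^h$ is a polynomial of degree at most $D$. So $\mathcal De^h=0$ imposes at most $\binom{p+D}p$ linear conditions on the coefficients. By the hypothesis on $|\mathcal I|$, some $\mathcal D$ with $\sum|c_{ab}|^2=1$ satisfies $\mathcal D\mathcal T\hat\pi=0$.

Smallest singular values multiply under tensor products. Hence $\|\mathcal D\mathcal T\pi\|_2\ge\sigma^p$.

On the other hand, $\mathcal D\mathcal T\pi=\mathcal D\mathcal T(\pi-\hat\pi)$ and $\sum|c_{ab}|\le q^p$. On the torus $|t_1|=\dots=|t_p|=1$, Cauchy's estimate with circles of radius one bounds this function by

$$q^p\,((q-1)!)^p\,(\sqrt2\,e^4)^p\,\|\pi-\hat\pi\|.$$

The supremum on the torus dominates $\|\cdot\|_2$, and $\sqrt2e^4<78$. □

### B. The round-robin system

Let $\Pi$ shift the $n$ coordinates cyclically by $d$ places. Take

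$$F=\tfrac12\Pi,\qquad Q=\tfrac34I,\qquad x_0\sim\mathcal N(0,I),$$

with no linear measurement. Measure each coordinate of $z_k$ by an independent copy of a scalar sensor $g$. This system consists of $n$ independent stationary autoregressive processes, observed $d$ at a time in rotation. We have $P_k\le I$ and $\mathbb E\exp(|z_k|^2/3)=3^{d/2}\le e^d$. So it belongs to $\mathcal S(n,d,\kappa)$ for every $\kappa\ge3$, with $\hat z_k=0$.

Let $k\ge1$ and $p=kd\le n$. Before time $k$, exactly $p$ of the processes have been measured, once each, and these $p$ measurements are independent and identically distributed. Let $\zeta_y$ have the law of $z\sim\mathcal N(0,1)$ given the sensor output $y$. A process that gave the output $y$ at time $k-j$ has, at time $k$ and after rescaling, the conditional law of

$$\theta_j\zeta_y+Z,\qquad\theta_j=(4^j-1)^{-1/2}\in[2^{-j},1], \tag{12}$$

where $Z\sim\mathcal N(0,1)$ is independent of $\zeta_y$. Thus a linear image of $\pi_k$ is a product of $p$ laws of the form (12) with $1\le j\le k$.

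*Theorem 11 (Lower bound):* Let $q\ge2$ and $1\le k\le n/d$ be integers. In the round-robin system use the sensor $y=z+v$ with $v\sim\frac1q\sum_{l=1}^q\mathcal N(l/q,1)$. Let $\hat\pi_k$ be any measurement-dependent Gaussian sum with at most $(q/6)^{kd}$ terms. Then, with an absolute constant $C$,

$$\mathbb E\|\pi_k-\hat\pi_k\|\ge\exp\big(-Cdkq^2(k+\log q)\big).$$

*Proof:* Each measurement lies in $[0,1]$ with probability at least $e^{-1/4}/\sqrt{4\pi}>1/5$. For such $y$, the law of $\zeta_y$ is a mixture of the laws $\mathcal N((y-l/q)/2,1/2)$, with weights at least $e^{-1/4}/q$.

Divide (12) by $\sqrt{1+\theta_j^2/2}$. The result has the law of $X+Z$, where $X$ takes $q$ values in $[-\frac12,\frac12]$ that are separated by at least $2^{-k}/(4q)$. The function $\psi_X$ is a sum of $q$ exponentials with coefficients at least $1/(2q)$. For $\mathcal J=\{0,\dots,q-1\}^2$, Lemma 15 (Appendix C) gives

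$$\sigma(X,\mathcal J)\ge\exp\big(-Cq^2(k+\log q)\big).$$

Take $\mathcal I=\mathcal J^p$ and $D=2(q-1)p$. Then $|\mathcal I|=q^{2p}$ and $\binom{p+D}p\le(2eq)^p<(6q)^p$. So Lemma 10 applies whenever all $p$ measurements lie in $[0,1]$. This event has probability at least $5^{-p}$. □

The growth $\exp(c\sqrt{dL})$ is not caused by a special sensor.

*Theorem 12 (Every non-Gaussian sensor):* Let $g$ be a scalar sensor for which, with positive probability, $\zeta_y$ is neither Gaussian nor constant. There is $c_g>0$ with the following property. If $L\ge d/c_g$ and $n\ge\sqrt{dL}$, then any Gaussian sums with at most $N$ terms that achieve $\sup_k\mathbb E\|\pi_k-\hat\pi_k\|\le\varepsilon$ in the round-robin system have

$$N\ge\exp\big(c_g\sqrt{dL}\big).$$

*Proof:* Take $\mathcal J=\{(0,0),(1,0),(0,1)\}$. Since $\mathbb Ee^{z^2/4}<\infty$, we have $\mathbb Ee^{\zeta_y^2/4}<\infty$ for almost every $y$. By Lemma 16 (Appendix C) and countable additivity, there are an integer $r$ and a set of outputs of probability $p_0>0$ on which $\sigma(\theta_j\zeta_y,\mathcal J)\ge e^{-rj}$ for all $j\ge1$.

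Let $5\le k\le n/d$, $p=kd$ and $D=\lfloor p/5\rfloor$. Let $\mathcal I$ consist of the tuples with exactly $D$ entries different from $(0,0)$. Then

$$\frac{|\mathcal I|}{\binom{p+D}{p}}=\prod_{i=0}^{D-1}\frac{2(p-i)}{p+D-i}>\Big(\frac85\Big)^D.$$

If $N\le(8/5)^D$, Lemma 10 with $q=2$ shows that

$$\mathbb E\|\pi_k-\hat\pi_k\|\ge(p_0e^{-rk}/156)^p>\exp(-C_gdk^2)$$

for some $C_g\ge1$. Choose $k=\lfloor\sqrt{L/(C_gd)}\rfloor$, which lies in the permitted range when $c_g$ is small. Then the error exceeds $\varepsilon$, so we must have $N>(8/5)^D\ge\exp(c_g\sqrt{dL})$. □

An example is the range sensor $y=|z|+v$ with $v\sim\mathcal N(0,1)$, for which $\zeta_y$ has density proportional to $e^{-z^2+y|z|}$.

The same proof shows that the lower bound on $Q_k$ cannot be omitted from Theorem 9. Take $F=\Pi$ and $Q=0$, and convolve the $p$ measured coordinates with $\mathcal N(0,I)$. Then (12) holds with $\theta_j$ replaced by 1, and the error bound becomes $e^{-C_gp}$. So $N\ge\varepsilon^{-c_g}$ terms are needed when $n\ge L\ge d/c_g$.

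## VI. The Number of Components

Let $N^*(\varepsilon,n,d)$ be the smallest $N$ with the following property: for every system in $\mathcal S(n,d,\kappa)$ there are GMs $\hat\pi_k$, depending on $Y_k$ and having at most $N$ components, such that $\sup_k\mathbb E\|\pi_k-\hat\pi_k\|\le\varepsilon$.

*Theorem 13 (Number of components):* For each $\kappa\ge3$ there are $c,C>0$ such that, for all $1\le d\le n$ and $L=\log(1/\varepsilon)\ge Cd$,

$$c\,n\log\Big(1+\frac{\sqrt{dL}}n\Big)\le\log N^*(\varepsilon,n,d)\le C\,n\log\Big(1+\frac{\sqrt{dL}}n\Big).$$

The upper bound is attained by the filter of Section III. The lower bound remains true for Gaussian sums with real weights.

*Proof:* The upper bound follows from Theorem 9, (8) and the inequality $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$.

By Theorem 11 there is an absolute constant $C_1$ such that

$$N^*>(q/6)^{kd}\qquad\text{whenever}\qquad C_1dk^2q^3\le L,\quad1\le k\le K,$$

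where $K=\lfloor n/d\rfloor$. Put $x=\sqrt{L/(C_1d)}$. We may assume $x\ge1000$.

If $x<1000K$, take $q=100$ and $k=\lfloor x/1000\rfloor$. Then $\log N^*\ge c\sqrt{dL}$, which suffices because $\log(1+t)\le t$.

If $x\ge1000K$, take $k=K$ and $q=\lfloor(x/K)^{2/3}\rfloor\ge100$. Then $\log N^*\ge cKd\log(1+x/K)$. Since $n/2\le Kd\le n$, this is at least $cn\log(1+\sqrt{dL}/n)$. □

There are two regimes. When $n\ge\sqrt{dL}$, the state dimension drops out and $N^*=\exp\Theta(\sqrt{dL})$. When $n$ is a fixed multiple of $d$ and $\varepsilon$ is small, (8) and Theorem 11 with $q$ of order $\sqrt{L/\log L}$ give

$$c_n\,(L/\log L)^{n/2}\le N^*\le C_n\,L^n, \tag{13}$$

with constants depending on $n$ and $\kappa$.

## VII. Examples

For a time-invariant system, the bound on $P_k$ holds for some $\kappa$ whenever $(F,O)$ is detectable. Indeed, $P_k$ is at most the error covariance of any stable linear observer. If $(F,H)$ is itself detectable, and in particular if $F$ is stable, then the Kalman estimate based on $u_k$ alone is a tracker. In that case, provided $P_0,Q>0$, Theorem 9 holds for every nonlinear sensor with the same constants.

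Consider next planar positioning with a constant velocity model, the application that motivates [1]. Here $d=2$, $n=4$, $P_0>0$ and

$$F=\begin{bmatrix}I&I\\0&I\end{bmatrix},\qquad Q=\sigma_a^2\begin{bmatrix}I/3&I/2\\I/2&I\end{bmatrix}>0.$$

Suppose that every point of the plane is within distance $r_0$ of a base station. Let $y_k$ contain the identity of the nearest station, together with range measurements whose errors are independent in time and have arbitrary densities. The position of the nearest station is a tracker with $|\xi_k|\le r_0$, and $(F,O)$ is observable.

So $O(L^4)$ components give expected error $\varepsilon$ at all times. This holds although the state has no stationary law and the range functions are not smooth. If further linear Gaussian states are appended, $\exp O(\sqrt L)$ components suffice regardless of their number, as long as Definition 1 holds with a fixed $\kappa$.

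## VIII. Conclusion

For the class $\mathcal S(n,d,\kappa)$ and $\log(1/\varepsilon)\ge Cd$, we have determined the logarithm of the number of GMF components up to a constant factor, jointly in $\varepsilon$, $n$ and $d$. Splitting only the nonlinear coordinates, as proposed in [1], leads to a filter of this optimal order when the reduction step weights each direction by its age.

The guarantees are in expectation over the measurements. The constants have not been optimized, and we make no claim about performance at small $N$. The upper bound does not cover the GM state noise allowed in [1], and the exact exponent in (13) remains open.

## Appendix A: Decay of Conditional Correlations

The proof applies the Edwards–Sokal bond construction [20] to two copies of the posterior path, in the manner of Sheffield's cluster swapping [21]. The likelihood factors are unchanged by a swap, which is why they may be arbitrary.

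*Lemma 14:* Let $\ell\ge1$, $t_1\ge0$ and $t_1+\ell^2\le t_2\le k$ be integers. Let $U$ be a function of $Y_k$ and $(z_j)_{j<t_1}$, and let $V$ be a function of $Y_k$ and $(z_j)_{t_2\le j<k}$. If $|U|,|V|\le1$, then

$$\mathbb E|\operatorname{Cov}(U,V\mid Y_k)|\le Ce^d\ell^{-c}.$$

*Proof:* Given $Y_k$, the density of $z=(z_0,\dots,z_{k-1})$ is proportional to

$$\prod_{t<k}g_t(y_t\mid z_t)\,\mathcal N\big((z_t,u_t);O_tm_t,S_t\big).$$

By (5) and Lemma 2, the vector $S_t^{-1/2}((z_t,u_t)-O_tm_t)$ equals $\sum_{i\le t}D_{ti}z_i$ plus a function of $Y_k$, where the $D_{ti}$ are deterministic and $\|D_{ti}\|\le C\rho^{t-i}$. So the density has the form

$$\prod_t\chi_t(z_t)\,\exp\Big(\sum_{i<j}z_i^TJ_{ij}z_j\Big),\qquad J_{ij}=-\sum_{j\le t<k}D_{ti}^TD_{tj}.$$

Here the factors $\chi_t\ge0$ depend on $Y_k$, and $\|J_{ij}\|\le C\rho^{j-i}$.

Let $z'$ be a conditionally independent copy of $z$, and let $U',V'$ be the corresponding values. Each $\xi_t'=z_t'-\hat z_t$ has the same law as $\xi_t$. Put $\Delta_t=z_t-z_t'=\xi_t-\xi'_t$ and $\omega_{ij}=\frac12\Delta_i^TJ_{ij}\Delta_j$. Then

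$$z_i^TJ_{ij}z_j+z_i'^TJ_{ij}z_j'=\tfrac12(z_i+z_i')^TJ_{ij}(z_j+z_j')+\omega_{ij}.$$

Hence the density of $(z,z')$ is $\prod_{i<j}e^{\omega_{ij}}$ times a function that is invariant under each exchange $z_t\leftrightarrow z_t'$.

Given $(Y_k,z,z')$, declare each bond $(i,j)$, $i<j$, independently *open* with probability $1-e^{-\omega_{ij}-|\omega_{ij}|}$. In the joint density of paths and bonds, a closed bond contributes $e^{-|\omega_{ij}|}$ and an open bond contributes $e^{\omega_{ij}}-e^{-|\omega_{ij}|}$. Say that $(i,j)$ *crosses* $\tau$ if $i<\tau\le j$. Call $\tau$ a *cut* if no open bond crosses it.

Fix a bond configuration with a cut $\tau\in[t_1,t_2]$, and exchange $z_t$ and $z_t'$ for all $t\ge\tau$. This changes the sign of $\omega_{ij}$ for crossing bonds, which are closed, and leaves the other $\omega_{ij}$ unchanged. So it preserves the joint density. It also changes the sign of $(U-U')(V-V')$. Since

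$$2\operatorname{Cov}(U,V\mid Y_k)=\mathbb E[(U-U')(V-V')\mid Y_k],$$

we obtain

$$\mathbb E|\operatorname{Cov}(U,V\mid Y_k)|\le2\,\mathbb P(\text{no cut in }[t_1,t_2]).$$

Consider the candidates $\tau_r=t_1+r\ell$, $1\le r\le\ell$. A bond is open with conditional probability at most

$$2|\omega_{ij}|\le C\rho^{j-i}(|\Delta_i|^2+|\Delta_j|^2),$$

and $\mathbb E|\Delta_t|^2\le Cd$. So the probability that an open bond of length greater than $\ell$ crosses some candidate is at most $Cd\ell\sum_{h>\ell}h\rho^h\le Cd\ell^2\rho^\ell$.

A bond of length at most $\ell$ crosses at most one candidate. Put

$$X_r=\sum_{i<\tau_r\le j}2|\omega_{ij}|\le C\sum_t\rho^{|t-\tau_r|}\big(|\xi_t|^2+|\xi_t'|^2\big),\qquad\bar X=\frac1\ell\sum_rX_r.$$

By independence of the bonds, the conditional probability that every candidate is crossed by such a short open bond is at most

$$\prod_r(1-e^{-X_r})\le\exp\Big(-\sum_re^{-X_r}\Big)\le\exp\big(-\ell e^{-\bar X}\big)\le\ell^{-c}e^{c\bar X}.$$

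The second step is Jensen's inequality. The third uses $e^{-x}\le x^{-c}$ for $x>0$ and $0<c\le1$. Finally, (7) applied to the variables $\xi_t$ and $\xi_t'$ gives $\mathbb Ee^{c\bar X}\le e^d$ for small $c$. □

## Appendix B: Counting the Moments

We prove (8). The first bound holds because every $\beta\in\Lambda$ has total degree at most $M$. For the others we use the standard generating function bound for partitions. For every $t>0$,

$$\log N\le tM-\sum_{i=1}^n\log(1-e^{-ti/d}).$$

Comparison with an integral gives $\log N\le tM+\pi^2d/(6t)$. Optimizing over $t$ proves the second bound.

Alternatively, take $t=n/M$ and use $(1-e^{-x})^{-1}\le1+1/x$ and $n!\ge(n/e)^n$. This gives

$$\log N\le n+\sum_{i=1}^n\log\frac{n+dM/n}{i}\le2n+n\log\Big(1+\frac{dM}{n^2}\Big).$$

The third bound follows from the second when $\sqrt{dM}\le n$, and from the last display otherwise.

## Appendix C: Lemmas for the Lower Bounds

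*Lemma 15:* Let $q\ge2$ and $\psi_X(t)=\sum_{l=1}^q\alpha_le^{x_lt}$, where $\alpha_l\ge1/(2q)$ and the points $x_l\in[-1,1]$ are separated by at least $\delta\in(0,1]$. Then, with an absolute constant $C$,

$$\sigma(X,\{0,\dots,q-1\}^2)\ge(\delta/q)^{Cq^2}.$$

*Proof:* Consider Hermite interpolation at the points $x_l$ with $m$ conditions in total and data of modulus at most one. By induction, the divided differences of order $h$ are at most $(2/\delta)^h$. The absolute coefficients of the Newton basis polynomial of degree $h$ sum to at most $2^h$. So those of the interpolating polynomial sum to at most $(4/\delta)^m$.

Now write

$$f=\sum_{a,b}c_{ab}t^a\psi_X^{(b)}=\sum_{l,a}\gamma_{la}t^ae^{x_lt},\qquad\gamma_{la}=\alpha_l\sum_bc_{ab}x_l^b.$$

Every polynomial $P$ satisfies $(P(\partial)f)(0)=\sum_{l,a}\gamma_{la}P^{(a)}(x_l)$. Choose $P$ of degree less than $q^2$ so that one of these $q^2$ derivative values is 1 and the others are 0. This gives

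$$|\gamma_{la}|\le(4/\delta)^{q^2}(q^2)!\,\|f\|_2.$$

For each $a$, the polynomial $\sum_bc_{ab}x^b$ interpolates the values $\gamma_{la}/\alpha_l$. Hence $|c_{ab}|\le2q(4/\delta)^q\max|\gamma_{la}|$, and the claim follows. □

*Lemma 16:* Let $\zeta$ be neither Gaussian nor constant, with $\mathbb Ee^{\zeta^2/4}<\infty$. Let $\mathcal J=\{(0,0),(1,0),(0,1)\}$. Then $\sigma(\theta\zeta,\mathcal J)>0$ for every $\theta>0$, and there is an integer $r$ such that $\sigma(\theta_j\zeta,\mathcal J)\ge e^{-rj}$ for all $j\ge1$.

*Proof:* In this proof constants depend on the law of $\zeta$. Let $\psi=\psi_{\theta\zeta}$. Let $K_h(\theta)$ be the $h$th cumulant of the law of $\zeta$ reweighted by $e^{-\theta^2\zeta^2/4}$. For $f=c_0\psi+c_1t\psi+c_2\psi'$ we have, near $t=0$,

$$\frac f\psi=c_0+c_1t+c_2\sum_{h\ge1}\frac{\theta^hK_h(\theta)}{(h-1)!}\,t^{h-1}. \tag{14}$$

If $f=0$ for a nonzero coefficient vector, then $\log\psi$ has degree at most two. The reweighted law, and hence the law of $\zeta$, would then be Gaussian or a point mass. This proves the first claim.

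Since $\zeta$ has a finite moment generating function, there is $h\ge3$ with $K_h(0)\ne0$. By continuity, $|K_h(\theta)|\ge c$ for small $\theta$. The first $h$ Taylor coefficients of $1/\psi$ are bounded uniformly in $\theta\in[0,1]$, so those of $f/\psi$ are at most $C\|f\|_2$.

For small $\theta$, the coefficient of $t^{h-1}$ in (14) therefore gives $|c_2|\le C\theta^{-h}\|f\|_2$. The coefficients of $1$ and $t$ then give the same bound for $c_0$ and $c_1$. Thus $\sigma(\theta_j\zeta,\mathcal J)\ge c2^{-jh}$ for all large $j$. The first claim covers the finitely many remaining $j$. □
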